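# Minimax Exponents for Mean Regression with Current Status Data under Covariate-Dependent Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** With current status data, each subject is inspected once, and one records only whether failure has already occurred. Travis-Lumer and Goldberg estimate the conditional mean of the failure time by a kernel machine weighted with the inverse monitoring density. We determine how well any method can do when that density is unknown and depends on the covariates. We assume bounded times, conditionally independent monitoring, and covariate and monitoring densities bounded above and away from zero. The conditional mean is $s$-Hölder on $[0,1]^d$, and the monitoring density is $\alpha$-Hölder in the covariates and $\beta$-Hölder in time. For all $d\ge1$, $s,\alpha>0$ and $\beta\ge0$, we find the polynomial exponent of the minimax excess risk, both for a known and for an unknown covariate density. The exponent of uncensored regression is attainable exactly when $\alpha\ge sd/(2s+d)$. Below this threshold, not knowing the covariate density always costs a power of the sample size. Smoothness in time can reduce this cost but never removes it.

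## 1. Introduction

The purpose of this paper is to find the limits of nonparametric mean regression with current status data. Such data consist of a covariate vector $Z$, a monitoring time $C$, and the indicator of whether the failure time $T$ precedes $C$. They arise, for example, in serological surveys. In an observational study, the conditional density $g(c|z)$ of the monitoring time is unknown and may vary with $z$.

Travis-Lumer and Goldberg (2015), building on van der Laan and Robins (1998), estimate $m(z)=E[T|Z=z]$ by minimizing a convex loss weighted by $1/g$. Their theory allows general kernels and covariate distributions, and gives excess risk bounds that are never faster than $n^{-1/3}$. For unknown $g$ they take $C$ independent of $Z$, and suggest a ratio of density estimates for the dependent case. They also point out the difficulty of adding a correction term while keeping the problem convex. This leaves open which rates are possible under dependence, and which smoothness of $g$ determines them.

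Minimax theory for current status regression includes Plancade (2013), who treats smooth conditional distribution functions. Efromovich (2024) obtains the classical regression rate and sharp constants for the conditional mean, under smoothness conditions on nuisance functions. Here, apart from its mean, the conditional law of $T$ need not even be continuous in $z$, and the classical rate can fail.

The closest results concern conditional effects of a binary treatment. Kennedy, Balakrishnan, Robins and Wasserman (2024) found a slower rate for rough nuisance functions, and Liu and Neykov (2026) extended it to global losses. Hou and Li (2026) found the pointwise exponent for an unknown rough covariate density. Aronow and Lopatto (2026) had done so for a constant conditional variance. In the treatment problem, the exponents for rough and uniform designs coincide when the nuisance smoothness is at most one.

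Our contribution is the minimax exponent for the current status problem, in every dimension and for all Hölder orders, under Assumptions (A1)–(A4) below. With a known covariate density, it is the exponent of Kennedy et al. with the outcome smoothness formally set to zero. With an unknown covariate density and $\alpha<sd/(2s+d)$, it is strictly smaller than the corresponding exponent of Hou and Li. The additional loss comes from joint oscillations in time of the survival function and the monitoring density. The monotonicity of the survival function limits these oscillations and so enters the exponent.

Several tools are borrowed. The bias correction follows the approach of Robins, Li, Tchetgen Tchetgen and van der Vaart (2008), and trades resolution between variables as in hyperbolic cross approximation. Close pairs with a polynomial correction are due to Aronow and Lopatto (2026) and to Dobriban, Mukherjee, Robins and Wang (2026). From Aronow and Lopatto we also take three ideas for the lower bound: using a rough density to make a prior respond to the observed covariates, interpolating by truncated products, and reweighting the prior by its total mass. All the versions needed here are proved below.

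Section 2 gives the model, Section 3 constructs the estimator, and Section 4 states the results. Section 5 concludes, and the proofs are in the Appendix.

## 2. Preliminaries

We observe $n$ independent copies of $(Z,C,\Delta)$, where $Z\in[0,1]^d$ has density $f$, both $T$ and $C$ lie in $[0,1]$, and $\Delta=\mathbf 1\{T\le C\}$. Let $S(c|z)=\Pr(T>c|Z=z)$, so that $m(z)=\int_0^1S(c|z)\,dc$.

For $a>0$, the Hölder norm $\|\cdot\|_{(a)}$ is the sum of the supremum norms of the derivatives of order at most $\lceil a\rceil-1$ and the $(a-\lceil a\rceil+1)$-Hölder seminorms of those of top order. Let $\|\cdot\|_{(0)}$ be the supremum norm. Fix $s,\alpha>0$, $\beta\ge0$ and $0<\kappa<1<B$. The model $\mathcal P$ consists of the distributions satisfying the following.

- **(A1)** $T$ and $C$ are independent given $Z$.
- **(A2)** $\kappa\le f\le1/\kappa$ and $\kappa\le g\le1/\kappa$.
- **(A3)** $\|m\|_{(s)}\le B$.
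- **(A4)** $\|g(c|\cdot)\|_{(\alpha)}\le B$ for every $c$, and $\|g(\cdot|z)\|_{(\beta)}\le B$ for every $z$.

The excess quadratic risk of $\hat m$ is $\int(\hat m-m)^2f$. Define
$$
\mathcal R_n=\inf_{\hat m}\sup_{P\in\mathcal P}E_P\int(\hat m-m)^2f .
$$
Define $\mathcal R_n(f_0)$ in the same way, with the supremum restricted to $f=f_0$. We call this restricted problem Case I, and the unrestricted one Case II.

Put
$$
b=\alpha/d,\qquad \bar\alpha=\min(\alpha,1),\qquad q=d/\bar\alpha,\qquad \rho_0=s/(2s+d).
$$
The rate of uncensored regression is $n^{-2\rho_0}$ (Stone, 1982). If $b>\rho_0$, set $\rho_{\rm I}=\rho_{\rm II}=\rho_0$. If $b\le\rho_0$, set
$$
\rho_{\rm I}=\frac{2}{2+d/s+d/\alpha},\qquad
\rho_{\rm II}=\max\left\{\frac{1+(q+1)b}{3+q+d/s},\ \frac{1+qb}{2+q+d/s+1/(1+\beta)}\right\}. \tag{1}
$$
These are the respective solutions of
$$
\Big(2+\frac ds\Big)\rho+\frac{\rho-b}{b}=1,\qquad
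\Big(2+\frac ds\Big)\rho+q(\rho-b)+\min\Big\{\rho-b,\frac{\rho}{1+\beta}\Big\}=1. \tag{2}
$$
Both left sides increase strictly in $\rho$, and $q\ge1/b$. Hence both solutions equal $\rho_0$ when $b=\rho_0$, and
$$
b<\rho_{\rm II}<\rho_{\rm I}<\rho_0\qquad\text{when }b<\rho_0. \tag{3}
$$
Also $\rho_{\rm II}\le\rho_{\rm I}<2b/(1+2b)$. So for $\beta\le1$ the minimum in (2) is $\rho-b$, and $\rho_{\rm II}$ is the same for all $\beta\in[0,1]$.

Throughout, $n$ is sufficiently large. The symbols $\lesssim$ and $\asymp$ hide constants that are uniform over the model. The symbols $\lessapprox$ and $\tilde O$ also hide a fixed power of $\log n$.

## 3. A Kernel Machine with Corrected Weights

We keep the loss of Travis-Lumer and Goldberg and change its weights. If $b>\rho_0$, first lower $\alpha$ to $d\rho_0$, enlarging $B$ if necessary. We may thus assume $b\le\rho_0<1/2$.

Let $\rho$ be $\rho_{\rm I}$ or $\rho_{\rm II}$ according to the case, and put $r=n^{-\rho}$ and $\varepsilon=n^{-b}$. Choose powers of two $h\asymp r^{1/s}$, $L\asymp1/r$ and $1\le\ell\le L$, and a number $R\ge1$, as follows:
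$$
\begin{aligned}
&\text{Case I:}&& R=(\varepsilon/r)^{1/b},&&\ell=1;\\
&\text{Case II:}&& R=(\varepsilon/r)^{q},&&\ell\asymp\min\{\varepsilon/r,\ r^{-1/(1+\beta)}\}.
\end{aligned}
$$
By (2) and $\rho<2b/(1+2b)$,
$$
nh^dr^2\asymp R\ell,\qquad (L/n)^b\lesssim\sqrt r. \tag{4}
$$

Let $J=\lceil\log^2n\rceil$. Form $2J+2$ disjoint folds of size $n'=\lfloor n/(2J+2)\rfloor$: two main folds $I_1,I_2$, and $2J$ pilot folds. Unless stated otherwise, polynomials have degree at most $p=\lceil\max(s,\alpha,\beta)\rceil$. A least squares fit that is not unique on a cube is set to zero there.

### 3.1 Pilot Weights

For $1\le M\le L$, let $\mathcal Q_M$ be the finest dyadic partition of $[0,1]^d$ into equal cubes of volume at least $M\log^2n/n'$. For a given fold, define $\lambda_k^M(z)$ so that $\sum_k\lambda_k^M(z)y_k$ is the value at $z$ of the least squares polynomial fit to the points $(Z_k,y_k)$ in the cube containing $z$.

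Divide the time interval into $L$ equal bins. From pilot fold $l$, compute
$$
\hat g_l(c|z)=L\sum_k\lambda_k^L(z)\mathbf 1\{C_k\text{ and }c\text{ lie in the same bin}\},
$$
and clip it to $[\kappa/2,\,3/(2\kappa)]$. Define
$$
w(c,z)=\kappa\sum_{a=0}^{J}\ \prod_{l=1}^{a}\{1-\kappa\hat g_l(c|z)\}.
$$
Define $\tilde w$ likewise from the other $J$ pilot folds. Both are truncated geometric series for $1/g$.

### 3.2 The Correction

Let $\Pi_k$ be the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials on $k$ equal bins. Their degree is $0$ if $\beta\le1$, and at most $p$ otherwise. Put
$$
D_0=\Pi_\ell,\qquad D_j=\Pi_{\ell2^j}-\Pi_{\ell2^{j-1}}\quad(1\le j\le\log_2(L/\ell)),
$$
and write $D_j(c,c')$ for the integral kernels. We next select *anchors* $i\in I_1$ and weights $\lambda_{jik}$, $k\in I_2$.

**Case I.** Every $i\in I_1$ is an anchor. Let $\mathcal K_j$ be the kernel of the $L^2(f_0)$ projection onto piecewise polynomials on dyadic cubes of volume $\asymp2^j/(nR)$. Set $\lambda_{jik}=\mathcal K_j(Z_i,Z_k)/n'$.

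**Case II.** Take the coarsest dyadic partition into equal cubes of volume at most $1/(n'R)$. In each cube containing points of both main folds, the first point $i$ of $I_1$ is an anchor, and the first point $i'$ of $I_2$ is its partner. With $\lambda_k^M$ computed from $I_2$, set
$$
\lambda_{0ik}=\mathbf 1\{k=i'\}+\lambda_k^1(Z_i)-\lambda_k^1(Z_{i'}),\qquad
\lambda_{jik}=\lambda_k^{2^j}(Z_i)\quad(j\ge1).
$$

In both cases, the corrected weight of an anchor is
$$
W_i=w(C_i,Z_i)+\tilde w(C_i,Z_i)\Big\{1-\sum_j\sum_{k\in I_2}\lambda_{jik}D_j(C_i,C_k)\,w(C_k,Z_i)\Big\}.
$$

### 3.3 The Decision Function

Let $\mathcal H$ be the finite-dimensional reproducing kernel Hilbert space of piecewise polynomials on the dyadic cubes of side $h$. No penalty is needed. The estimator $\hat m$ minimizes
$$
\sum_{\text{anchors }i}\big[\,2(1-\Delta_i)W_i\{C_i-\phi(Z_i)\}+\phi(Z_i)^2\,\big]
$$
over $\phi\in\mathcal H$, and is then clipped to $[0,1]$. This is least squares with responses $Y_i=(1-\Delta_i)W_i$, so the problem is convex whatever the signs of the weights.

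## 4. Theoretical Results

Both upper bounds rest on the following lemma, proved in Appendix A.1. Let $\mathcal G$ be generated by the covariates of all folds, excluding $I_2$ in Case I. Put $V=R$ in Case I and $V=\ell$ in Case II.

**Lemma 1.** *Assume (A1)–(A4). There is an event $\mathcal E\in\mathcal G$ of probability $1-O(1/n)$ on which, for all anchors $i$ and all $\mathcal G$-measurable coefficients $a_i$,*
$$
|E[Y_i|\mathcal G]-m(Z_i)|\lessapprox r,\qquad
\operatorname{Var}\Big(\sum_ia_iY_i\,\Big|\,\mathcal G\Big)\lessapprox V\sum_ia_i^2 .
$$

### 4.1 Case I – The Covariate Density is Known

**Theorem 1.** *Assume (A1)–(A4). For every density $f_0$ with $\kappa\le f_0\le1/\kappa$,*
$$
n^{-2\rho_{\rm I}}\lesssim\mathcal R_n(f_0)\lessapprox n^{-2\rho_{\rm I}}.
$$
*The estimator of Section 3 attains the upper bound.*

The exponent does not involve $\beta$. It is attained even when $g$ is only measurable in time.

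### 4.2 Case II – The Covariate Density is Unknown

The following is our main result.

**Theorem 2.** *Assume (A1)–(A4). For every $\eta>0$ there is $c_\eta>0$ such that, for all sufficiently large $n$,*
$$
c_\eta\,n^{-2\rho_{\rm II}-\eta}\le\mathcal R_n\lessapprox n^{-2\rho_{\rm II}}.
$$
*The estimator of Section 3 attains the upper bound.*

The upper bounds of both theorems are proved in Appendix A, and the lower bounds in Appendix B. The lower bounds use only failure times whose conditional densities lie in $[1/2,3/2]$. Since $\kappa$ may be arbitrarily close to one, Theorem 2 applies even when $f$ is known to be within one percent of uniform.

Combining the theorems with (3) gives the following.

**Corollary 1.** *Assume (A1)–(A4). In each case, the minimax risk is $n^{-2s/(2s+d)+o(1)}$ if and only if $\alpha\ge sd/(2s+d)$. Otherwise, for every finite $\beta\ge0$,*
$$
\mathcal R_n/\mathcal R_n(f_0)=n^{2(\rho_{\rm I}-\rho_{\rm II})+o(1)},\qquad \rho_{\rm I}>\rho_{\rm II}.
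$$

For example, take $d=s=10$ and $\alpha=2$.

| Setting | Minimax risk, up to $n^{o(1)}$ |
|---|---|
| Uncensored data | $n^{-2/3}$ |
| Current status, $f$ known, any $\beta$ | $n^{-1/2}$ |
| Current status, $f$ unknown, $\beta\le7$ | $n^{-16/35}$ |
| Current status, $f$ unknown, $\beta>7$ | $n^{-6/(13+1/(1+\beta))}$ |

**Remark 1.** If $C$ is independent of $Z$, then (A2) implies (A4) with $\beta=0$, $B=1/\kappa$ and every $\alpha$. The uncensored exponent is then attained with no smoothness of $g$.

**Remark 2.** The balance $nh^dr^2\asymp R\ell$ has an informal reading. Only a fraction $1/R$ of subjects have a neighbor close enough to calibrate their monitoring law. For the others, a change of size $r$ in the mean can be concealed by perturbing $g$. For a subject with a close neighbor, it can still be concealed by letting $S$ and $g$ oscillate at frequency $\ell$. Monotonicity limits the amplitude in $S$ to $1/\ell$, and (A4) limits the amplitude in $g$ to $\min(\varepsilon,\ell^{-\beta})$. Our choice of $\ell$ makes the product of these amplitudes $r$. Detecting the oscillation requires two monitoring times within $1/\ell$ of each other, which costs the extra factor $\ell$. Dropping this factor gives the exponent of Hou and Li (2026) with the outcome smoothness formally set to zero.

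## 5. Concluding Remarks

Under (A1)–(A4), the smoothness of $g$ in the covariates decides whether current status censoring changes the regression exponent. Its smoothness in time matters only when the covariate density is also unknown. A convex weighted loss suffices to attain the optimal exponent in every regime.

Our bounds match in the exponent only. They differ by a power of $\log n$ in Case I and by $n^{o(1)}$ in Case II. The estimator uses $\kappa$ and the smoothness indices, and its many folds are chosen to simplify the proof. Adaptive and practical versions remain to be developed.

## Appendix

### A. Proofs of the Upper Bounds

#### A.1 Proof of Lemma 1

Write $E'$ for expectation given $\mathcal G$. The observations remain independent under this conditioning.

**Step 1: time projections.** If $\beta\le1$, the $Y_i$ depend on the monitoring times only through their bins. Replace $g$ by $\Pi_Lg$ and $S$ by $\Pi_L(Sg)/\Pi_Lg$. This preserves the law of the binned data, (A2), and the first part of (A4). The new $S$ is nonincreasing, and its integral is within $1/L$ of $m$. Thus, for every $\beta$, we may assume that $g$ differs from its bin averages by $O(1/L)$.

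The kernels satisfy $\sup_c\int|D_j(c,c')|\,dc'\lesssim1$ and $\iint D_j^2\lesssim\ell2^j$. In particular, the $D_j$ and the $\Pi_k$ are uniformly bounded on $L^1$ and $L^\infty$. Monotonicity gives $\|S-\Pi_kS\|_1\lesssim1/k$. For $j\ge1$, the identity $\langle S,D_j\phi\rangle=\langle D_jS,D_j\phi\rangle$ therefore gives
$$
|\langle S,D_j\phi\rangle|\lesssim\frac{\|\phi\|_\infty}{\ell2^j},
\qquad\text{and, if }\beta>1,\qquad
|\langle S,D_j\phi\rangle|\lesssim\frac{\|\phi\|_{(\beta)}}{(\ell2^j)^{1+\beta}}. \tag{5}
$$

**Step 2: the design.** Let $\mathcal E$ be the event that
$$
\frac12\int_Q\phi^2f\le\frac1{n'}\sum_{k:Z_k\in Q}\phi(Z_k)^2\le2\int_Q\phi^2f
$$
for every fold included in $\mathcal G$, every dyadic cube $Q$ of volume at least $\log^2n/n'$, and every polynomial $\phi$. An $L^2(Q,f)$-orthonormal polynomial basis is bounded by $O(|Q|^{-1/2})$. Bernstein's inequality for the entries of the Gram matrices, followed by a union bound, gives $\Pr(\mathcal E^c)\lesssim1/n$.

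On $\mathcal E$, each cube of $\mathcal Q_M$ contains $\asymp M\log^2n$ points from each such fold, and
$$
|\lambda_k^M(z)|\lesssim\frac1{M\log^2n},\qquad
\sum_k|\lambda_k^M(z)|\lesssim1,\qquad
\sum_{i\in I_1}|\lambda_k^M(Z_i)|\lesssim1. \tag{6}
$$
For $\|\phi\|_{(\alpha)}\lesssim1$, let $\operatorname{res}_M(z)=\sum_k\lambda_k^M(z)\phi(Z_k)-\phi(z)$. On a cube of side $\sigma$, subtract a Taylor polynomial from $\phi$. Both the remainder and its polynomial fit have supremum norm $O(\sigma^\alpha)$ and $\bar\alpha$-Hölder seminorm $O(\sigma^{\alpha-\bar\alpha})$. Hence
$$
|\operatorname{res}_M|\lessapprox(M/n)^b,\qquad
|\operatorname{res}_1(z)-\operatorname{res}_1(z')|\lessapprox\varepsilon\,(n^{1/d}|z-z'|)^{\bar\alpha}, \tag{7}
$$
where the second bound is for $z,z'$ in one cube of $\mathcal Q_1$.

**Step 3: the correction weights.** We claim that
$$
\sum_kE'|\lambda_{jik}|\lesssim1,\qquad
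\ell2^j\sum_kE'\lambda_{jik}^2\lessapprox V,\qquad
\sum_kE'\Big(\sum_i|a_i\lambda_{jik}|\Big)^2\lessapprox V\sum_ia_i^2. \tag{8}
$$
In Case II, the first two bounds follow from (6). Partners are distinct, and each lies in the same cube of $\mathcal Q_1$ as its anchor. So the matrix $(|\lambda_{jik}|)_{i,k}$ has bounded row and column sums, and Schur's test gives the third bound.

In Case I, let $\upsilon\asymp2^j/(nR)$ be the volume of the cubes used at level $j$. Then $|\lambda_{jik}|\lesssim1/(n'\upsilon)$, and $\lambda_{jik}$ vanishes unless $Z_i$ and $Z_k$ share a cube. This gives the first two bounds. Each cube contains $O(n'\upsilon+\log^2n)$ anchors. By Cauchy–Schwarz, the third sum is at most a constant times $\{1+\log^2n/(n'\upsilon)\}\sum a_i^2$. This proves (8).

Define
$$
\bar g_{ji}(c)=\sum_kE'[\lambda_{jik}\,g(c|Z_k)],\qquad \delta_{ji}=\bar g_{ji}-g(\cdot|Z_i).
$$
In Case I, polynomial reproduction gives $\|\delta_{ji}\|_\infty\lesssim\upsilon^b\asymp2^{jb}r$. In Case II, (7) gives $\|\delta_{ji}\|_\infty\lessapprox2^{jb}\varepsilon$ for $j\ge1$. Moreover, taking $\phi=g(c|\cdot)$,
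$$
|\delta_{0i}(c)|=|\operatorname{res}_1(Z_i)-\operatorname{res}_1(Z_{i'})|\lessapprox\varepsilon R^{-\bar\alpha/d}=r.
$$
By (4) and $b<1/2$, all the $\delta_{ji}$ are $\tilde O(\sqrt r)$ in both cases.

With $S$ and $g$ evaluated at $Z_i$, we also have
$$
\sum_j|\langle S,D_j(\delta_{ji}/g)\rangle|\lessapprox r. \tag{9}
$$
Indeed, the term $j=0$ is $\tilde O(r)$. By the first bound in (5), the others sum to $O(r)$ in Case I and to $\tilde O(\varepsilon/\ell)$ in Case II. This suffices when $\beta\le1$. When $\beta>1$, (8) and (A4) give $\|\delta_{ji}/g\|_{(\beta)}\lesssim1$, so these terms also sum to $O(\ell^{-1-\beta})$. In Case II, $\min(\varepsilon/\ell,\ell^{-1-\beta})\lesssim r$, which proves (9).

**Step 4: bias.** By (4) and (7), the unclipped $\hat g_l(c|z)$ has conditional mean $g(c|z)+\tilde O(\sqrt r)$. By (6), it is a sum of independent terms of size $O(1/\log^2n)$, its variance is $O(1/\log^2n)$, and its absolute value is $O(L)$. Bernstein's inequality shows that clipping changes its mean by $O(1/n)$.

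After clipping, $|1-\kappa\hat g_l|\le1-\kappa^2/2$. Thus $w$ is bounded, and is Lipschitz in each $\hat g_l$ with a bounded constant. Independence of the pilot folds gives $E'w=1/g+\tilde O(\sqrt r)$ uniformly, and the same holds for $\tilde w$.

Fix an anchor and evaluate all functions at $Z_i$. By (A1),
$$
E'[Y_i\mid w,\tilde w]=\int_0^1Sg\Big[w+\tilde w\Big\{1-\sum_jD_j(w\bar g_{ji})\Big\}\Big]dc. \tag{10}
$$
Put $G=gE'w$, $\tilde G=gE'\tilde w$ and $U=\sum_jD_j(\bar g_{ji}E'w)$. Since $w$ and $\tilde w$ are conditionally independent,
$$
E'Y_i-\int S=\langle S,G-U\rangle-\langle S,(\tilde G-1)(U-1)\rangle. \tag{11}
$$
Now $G,\tilde G=1+\tilde O(\sqrt r)$ and $\bar g_{ji}E'w=G+\delta_{ji}/g+\tilde O(r)$. There are $O(\log n)$ levels, so
$$
U=\Pi_LG+\sum_jD_j(\delta_{ji}/g)+\tilde O(r)=1+\tilde O(\sqrt r).
$$
The second term of (11) is therefore $\tilde O(r)$. So is the first, by (9) and
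$$
|\langle S,G-\Pi_LG\rangle|\le\|S-\Pi_LS\|_1\|G\|_\infty\lesssim r.
$$

**Step 5: variance.** Condition also on the pilots. The terms $(1-\Delta_i)(w+\tilde w)(C_i,Z_i)$ are independent and bounded, so they contribute $O(\sum a_i^2)$. Up to sign, level $j$ of the correction contributes $\sum_{i,k}h_{ik}$, where
$$
h_{ik}=a_i\lambda_{jik}(1-\Delta_i)\,\tilde w(C_i,Z_i)\,D_j(C_i,C_k)\,w(C_k,Z_i).
$$
Write $O_i$ for observation $i$. Under the current conditional law, the Hoeffding decomposition gives
$$
\operatorname{Var}\sum_{i,k}h_{ik}\le\sum_{i,k}Eh_{ik}^2+\sum_iE\Big(\sum_kE[h_{ik}|O_i]\Big)^2+\sum_kE\Big(\sum_iE[h_{ik}|O_k]\Big)^2 .
$$
By Step 1,
$$
Eh_{ik}^2\lesssim a_i^2\ell2^jE'\lambda_{jik}^2,\qquad
|E[h_{ik}|O_i]|\lesssim|a_i|E'|\lambda_{jik}|,\qquad
|E[h_{ik}|O_k]|\lesssim|a_i\lambda_{jik}|.
$$
So (8) bounds the variance by $\tilde O(V\sum a_i^2)$. Summing over levels costs only logarithms.

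It remains to bound the variance of $\sum_ia_iE'[Y_i|w,\tilde w]$ over the pilots. Expression (10) is Lipschitz in each of $w$ and $\tilde w$ for the $L^1(dc)$ norm, with constant $O(\log n)$. Changing one pilot time $C_k$ changes the corresponding weight function at $Z_i$ by $O(|\lambda_k^L(Z_i)|)$ in that norm. The Efron–Stein inequality and (6) bound this variance by
$$
\tilde O\Big(\sum_k\Big(\sum_i|a_i\lambda_k^L(Z_i)|\Big)^2\Big)=\tilde O\Big(\sum_ia_i^2\Big).\qquad\blacksquare
$$

#### A.2 Proof of the Upper Bounds in Theorems 1 and 2

Put $N_h=n'h^d$ in Case I and $N_h=n'h^d/R$ in Case II. By (4), $V/N_h\lessapprox r^2$.

Split a dyadic cube $H$ of side $h$ into a fixed number of equal dyadic subcubes. Take this number so large that every polynomial $\phi$ satisfies $|\phi|\ge\frac12\sup_H|\phi|$ throughout some subcube.

The number of anchors in a subcube has mean $\asymp N_h$ and variance at most its mean. In Case I it is binomial. In Case II it is a sum of $\asymp n'Rh^d$ indicators, each of mean $\asymp R^{-2}$. These are negatively correlated, because the events that one fold hits two disjoint cubes are negatively correlated and the two folds are independent.

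By Chebyshev's inequality, outside an event of probability $O(1/N_h)$, every subcube of $H$ has $\asymp N_h$ anchors. Then $\sum_i\phi(Z_i)^2\gtrsim N_h\sup_H\phi^2$, where the sum is over the anchors in $H$. Hence the unclipped fit at $z\in H$ is $\sum_ia_i(z)Y_i$, with
$$
\sum_ia_i(z)^2\lesssim1/N_h,\qquad \sum_i|a_i(z)|\lesssim1.
$$
The weights are $\mathcal G$-measurable and reproduce polynomials. On $\mathcal E$, (A3) and Lemma 1 give conditional bias $\tilde O(h^s+r)$ and conditional variance $\tilde O(V/N_h)$.

Clipping cannot increase the error, and bounds it by one on the exceptional events. Thus $E\{\hat m(z)-m(z)\}^2\lessapprox r^2$ for every $z$. $\blacksquare$

### B. Proofs of the Lower Bounds

We may assume $\beta\ge1$, since for $\beta<1$ the model contains the one with $\beta=1$ and the exponents agree. When $b<\rho_0$, use the parameters of Section 3. Otherwise put $r=n^{-\rho_0}$ and take a power of two $h\asymp r^{1/s}$.

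We move the regression function along a path. At the same time we move a prior on the nuisance functions, so that the two effects on the data almost cancel.

#### B.1 The Family of Distributions

Partition $[0,1]^d$ into cubes $H$ of side $h$. On each $H$, let $\theta$ be a rescaled copy of a fixed smooth bump supported in the interior, with height $r'\le c_0r$. The constant $c_0$ is small. For $t=(t_H)\in[-1,1]^{h^{-d}}$, put $m_t=\frac12+t_H\theta$ on $H$.

Subdivide into dyadic *cells* $Q$ of side $\sigma\le h$. Let $Q^+$ be the union of $Q$ and the cells touching it. Color the cells by the parities of their coordinates, so that touching cells have different colors.

Choose $2^d$ nonzero smooth functions, one for each color, with disjoint supports in $[\frac18,\frac38]\cup[\frac58,\frac78]$. Require $\psi(c+\frac12)=-\psi(c)$ for $c\le\frac12$. Then
$$
\int_0^1\psi(c)\cos(4\pi jc)\,dc=\int_0^1\psi(c)\sin(4\pi jc)\,dc=0\qquad(j=0,1,\dots). \tag{12}
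$$
Write $\psi_Q$ for the function assigned to $Q$. Fix also a smooth $\omega$, supported in $[\frac18,\frac78]$, with $\int\omega=1$.

A *state* of $Q$ is a triple $F_Q=(f_Q,u_Q,v_Q)$ of measurable functions in the following normed spaces.

- The function $f_Q(z)$ vanishes off $Q^+$, and has the supremum norm.
- The function $u_Q(z,c)$ vanishes off $Q\times[\frac18,\frac78]$ and satisfies $\int u_Q\,dc=0$. Its norm is $\|u\|_{\mathcal U}=\sup_z\|u(z,\cdot)\|_{(1)}$.
- The function $v_Q(z,c)$ vanishes off $Q^+\times\operatorname{supp}\psi_Q$ and satisfies $\int v_Q\,dc=0$. Its norm is $\|v\|_{\mathcal V}=\sup_c\|v(\cdot,c)\|_{(\alpha)}+\sup_z\|v(z,\cdot)\|_{(\beta)}$.

Let $\mathbb B_Q$ be the set of states whose three norms are at most a small constant $r_0$. In Case I we also require $f_Q=0$. In Case II put $f_0=1$. Given $t$ and states $F=(F_Q)$, define
$$
\tilde f=f_0\prod_Q(1+f_Q),\qquad f=\frac{\tilde f}{\int\tilde f},\qquad g=1+\sum_Qv_Q,
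$$
$$
S(c|z)=1-c+t_H\theta(z)\omega(c)+\sum_Qu_Q(z,c)\qquad(z\in H).
$$
Each point lies in at most $3^d$ sets $Q^+$. For small $r_0$ and $c_0$, all states in the balls therefore give distributions in $\mathcal P$. They satisfy $-\partial_cS\in[\frac12,\frac32]$, and their conditional mean is exactly $m_t$.

Write $X_i=(Z_i,C_i)$, $g_i=g(C_i|Z_i)$ and $S_i=S(C_i|Z_i)$. Define
$$
\mathcal L=\prod_{i=1}^n\tilde f(Z_i)\,g_i\,S_i^{1-\Delta_i}(1-S_i)^{\Delta_i},\qquad
e_i=\frac{1-\Delta_i-S_i}{S_i(1-S_i)}.
$$
The sample has density $\mathcal L/(\int\tilde f)^n$. The score $e_i$ has mean zero given $X_i$, and is bounded when $C_i\in[\frac18,\frac78]$.

#### B.2 A Path of Priors

Call a signed kernel $K_Q$ on $\mathbb B_Q$ *admissible* if each measure $K_Q(F_Q,\cdot)$ is countably supported, has total variation at most $1/4$, and integrates every bounded function of $f_Q$ alone to zero. Let $K_Q$ act on $\mathcal L$ through the state of $Q$, and set
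$$
\xi_Q=\sum_{i:Z_i\in Q}\theta(Z_i)\omega(C_i)e_i+\frac{K_Q\mathcal L}{\mathcal L}. \tag{13}
$$

**Lemma 2.** *Suppose that admissible kernels, not depending on $t$, satisfy $\sum_{Q\subset H}E\xi_Q^2\le5^{-d}/4$ for all $H$, $t$ and $F$. Then the minimax risk is $\gtrsim r'^2$.*

*Proof.* Let $\pi_Q$ be the probability measure proportional to $\sum_{j\ge0}2^j\delta_0|K_Q|^j$, where $\delta_0$ is the point mass at the zero state. The series converges, its support is countable, and $\pi_Q|K_Q|\le\pi_Q/2$. For $Q\subset H$, put
$$
\pi_{Q,t}=\pi_Q\exp(t_HK_Q).
$$
Then $|\pi_{Q,t}-\pi_Q|\le(e^{1/2}-1)\pi_Q$, so $\pi_{Q,t}$ is nonnegative. By admissibility, it has mass one, and the law of $f_Q$ under it does not depend on $t$.

Let $\pi_t=\bigotimes_Q\pi_{Q,t}$, and give $F$ the prior $\pi_t(F)(\int\tilde f)^n/\mathcal Z$. The normalizing constant $\mathcal Z$ does not depend on $t$. The mixture density of the sample and its derivative are
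$$
\bar p_t=\frac1{\mathcal Z}\sum_F\pi_t(F)\,\mathcal L,\qquad
\partial_{t_H}\bar p_t=\frac1{\mathcal Z}\sum_F\pi_t(F)\,\mathcal L\sum_{Q\subset H}\xi_Q .
$$

Fix $F$ and condition on all covariates. The variable $\xi_Q$ depends only on the observations in $Q^+$. It has mean zero, because the conditional mean of $K_Q\mathcal L/\mathcal L$ is
$$
\frac{K_Q\prod_i\tilde f(Z_i)}{\prod_i\tilde f(Z_i)}=0.
$$
Each $Q^+$ overlaps at most $5^d$ such sets, including itself. Hence $E(\sum_{Q\subset H}\xi_Q)^2\le1/4$, and so $\int|\partial_{t_H}\bar p_t|\le1/2$.

If $t,t'\in\{-1,1\}^{h^{-d}}$ differ only at $H$, it follows that $\int\min(\bar p_t,\bar p_{t'})\ge1/2$. Also, for any $\hat m$,
$$
\int_H(\hat m-m_t)^2+\int_H(\hat m-m_{t'})^2\ge2\int_H\theta^2.
$$
Average over $t$ and sum over $H$, as in Assouad's lemma. The Bayes risk is at least $\frac\kappa2\int\theta^2\asymp r'^2$. $\blacksquare$

#### B.3 Constructing the Kernels

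Fix an integer $k_0\ge2$, on which constants may now depend. Let $N$ be the number of observations with $Z_i\in Q^+$. Below, the indices $i,j$ range over these observations, and $\mathbf Z_{-i}$ lists their covariates other than $Z_i$.

Consider a function $A_k(x,x';y_1,\dots,y_k)$, symmetric in $y_1,\dots,y_k\in Q^+$. Say that it has *cost at most $M$* if it has a countable expansion
$$
A_k=\sum_\nu a_\nu(x)\,v_\nu(x')\prod_{l=1}^k\chi_{\nu l}(y_l),\qquad
\sum_\nu\|a_\nu\|_{\mathcal U}\|v_\nu\|_{\mathcal V}\prod_l\|\chi_{\nu l}\|_\infty\le M,
$$
where $a_\nu$ and $v_\nu$ belong to the spaces of $u_Q$ and $v_Q$.

**Lemma 3.** *In Case II, fix $F_Q\in\mathbb B_Q$. Let $a_0$ lie in the space of $u_Q$, with $\|a_0\|_{\mathcal U}\le M$, and let $A_0,\dots,A_{k_0-1}$ have cost at most $M$. There is a countably supported signed measure $K_Q(F_Q,\cdot)$ on $\mathbb B_Q$, of total variation $O(M)$, that annihilates bounded functions of $f_Q$ and satisfies*
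$$
\frac{K_Q\mathcal L}{\mathcal L}=\sum_ia_0(X_i)e_i+\sum_{i,j}A_{N-1}(X_i,X_j;\mathbf Z_{-i})\frac{e_i}{g_j} \tag{14}
$$
*whenever $N\le k_0$. The measure does not depend on the sample, on $t$, or on the other cells. The same holds in Case I if all the $A_k$ equal one product $a(x)v(x')$ with $\|a\|_{\mathcal U}\|v\|_{\mathcal V}\le M$.*

*Proof.* We use Lagrange interpolation repeatedly. Every coefficient of a polynomial of bounded degree in boundedly many variables is a fixed linear combination of its values on a grid in any prescribed box. For $N\le k_0$, the formula for $\mathcal L$ is a polynomial of degree at most $3k_0$ in $F_Q$, defined on the whole linear space of states.

Take one term $a(x)v(x')\prod_{l\le k}\chi_l(y_l)$, with factors of unit norm. Put $\chi=\tau_0+\sum_{l=1}^k\tau_l\chi_l$ on $Q^+$, and $\chi=1$ elsewhere. Restrict $|\tau_0-1|,|\tau_1|,\dots,|\tau_k|$ to be at most $1/(2k_0)$, so that $\frac12\le\chi\le\frac32$. Consider the state
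$$
F_Q'=\big((1+f_Q)\chi-1,\ \ u_Q+\zeta a/\chi,\ \ v_Q+\zeta'v\big),\qquad \zeta,\zeta'\in[0,1].
$$
Direct differentiation gives
$$
\partial_\zeta\partial_{\zeta'}\mathcal L(F_Q')\big|_{\zeta=\zeta'=0}
=\mathcal L(F_Q)\sum_{i,j}a(X_i)v(X_j)\frac{e_i}{g_j}\prod_{l\ne i}\chi(Z_l).
$$
The right side is a homogeneous polynomial of degree $N-1$ in $(\tau_0,\dots,\tau_k)$. Its coefficient of $\tau_0^0\tau_1\cdots\tau_k$ vanishes unless $N-1=k$. In that case, the last product contributes $k!$ times the symmetrization of $\prod_l\chi_l$, evaluated at $\mathbf Z_{-i}$.

Interpolate first in $(\zeta,\zeta')$ and then in $\tau$. This expresses the coefficient as a fixed linear combination of values $\mathcal L(F_Q')$ at states of bounded norm. Each such value is, in turn, a fixed linear combination of values $\mathcal L(\gamma F_Q')$, with $\gamma$ so small that $\gamma F_Q'\in\mathbb B_Q$.

The resulting measure has bounded total variation. It annihilates functions of the first component, because that component does not involve $\zeta$ and the weights representing $\partial_\zeta$ sum to zero. Divide by $k!$, restore the norms, and sum over all terms and all $k$. This gives the second sum in (14).

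For the first sum, take $\chi=1$ and $\zeta'=0$, and use $\partial_\zeta$ alone. In Case I, take $\chi=1$ throughout and omit the interpolation in $\tau$. Then $f_Q$ remains zero. $\blacksquare$

We also need a function that singles out one observation from its neighbors.

**Lemma 4.** *Let $0\le k<k_0$ and let $J_0\ge0$ be an integer. There is a function $\Theta_k(z,z';\mathbf y)$ of $k+2$ points of $[-1,2]^d$, symmetric in $\mathbf y=(y_1,\dots,y_k)$, with the following properties.*

1. *$\Theta_k(z,y_l;\mathbf y)=0$ for every $l$, and $\Theta_0=1$.*
2. *$0\le\Theta_k(z,z;\mathbf y)\le1$, and $\int\{1-\Theta_k(z,z;\mathbf y)\}\,d\mathbf y\lesssim(J_0+1)^k2^{-J_0d}$.*
3. *$\Theta_k=\sum_\nu a_\nu(z)\phi_\nu(z')\prod_l\chi_{\nu l}(y_l)$, where*
$$
\sum_\nu\|a_\nu\|_\infty\|\phi_\nu\|_{(\alpha)}\prod_l\|\chi_{\nu l}\|_\infty\lesssim(J_0+1)^k2^{J_0\bar\alpha}.
$$
*The function $\Theta_k(z,z;\mathbf y)$ has such an expansion with $\phi_\nu=1$ and bound $O((J_0+1)^k)$.*

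*Proof.* Let $\vartheta$ be smooth and radially nonincreasing, equal to one for $|x|\le\frac12$ and zero for $|x|\ge1$. Put $\varphi_0=1-\vartheta$ and $\varphi_j(x)=\vartheta(2^{j-1}x)-\vartheta(2^jx)$ for $j\ge1$. These functions are nonnegative and sum to one for $x\ne0$. Also $\varphi_j(x)=0$ for $|x|\le2^{-j-1}$. Define
$$
\Gamma_j(z,z',y)=\varphi_j(y-z)\times
\begin{cases}
\vartheta(2^{j+1}(z'-z)),&\alpha\le1,\\[2pt]
\langle y-z',\,y-z\rangle/|y-z|^2,&\alpha>1,
\end{cases}
$$
with value zero when $y=z$, and put
$$
\Theta_k(z,z';\mathbf y)=\sum_{j_1+\dots+j_k\le J_0}\ \prod_{l=1}^k\Gamma_{j_l}(z,z',y_l).
$$
Property 1 holds because $\Gamma_j(z,y,y)=0$. Next, $\Gamma_j(z,z,y)=\varphi_j(y-z)$, whose integral over $y\in[-1,2]^d$ is $O(2^{-jd})$. Summing over the omitted multi-indices gives property 2.

For property 3, let $\varphi$ be a fixed smooth function supported in $[-4,4]^d$. Expand $\varphi(2^jx)$ in a Fourier series of period $10$. Its coefficients are $O(2^{-jd}(1+2^{-j}|\nu|)^{-D})$ for every $D$. Their absolute sum, weighted by $(1+|\nu|)^a$, is therefore $O(2^{ja})$ for each $a\ge0$. At a difference of two points, each exponential splits into a product.

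Apply this with $a=0$ to $\varphi_j(x)$ and to the coordinates of $2^{-j}\varphi_j(x)x/|x|^2$. For $j=0$, first multiply by a cutoff equal to one on $[-3,3]^d$. Apply it with $a=\alpha$ to $\vartheta(2^{j+1}x)$. Since $y-z'$ is affine, $\Gamma_j$ has an expansion of the required form with bound $O(2^{j\bar\alpha})$. Its restriction to $z'=z$ has one with bound $O(1)$.

Separate real and imaginary parts and multiply these expansions. The Hölder norm is submultiplicative up to a constant, and there are at most $(J_0+1)^k$ multi-indices. $\blacksquare$

#### B.4 Proof of the Lower Bounds in Theorems 1 and 2

If $b\ge\rho_0$, take $\sigma=h$, $K_Q=0$ and $r'=c_0r$. Then $E\xi_Q^2\lesssim nh^dr'^2\lesssim c_0^2$, and Lemma 2 gives both lower bounds.

Now let $b<\rho_0$, and put $\Lambda=n\sigma^d$. In both cases we will choose $\sigma$ so that $\Lambda$ is a negative power of $n$, up to constants. Then $\sigma\le h$, and we can fix $k_0$ such that $n\Lambda^{k_0}\to0$.

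Fix a cell $Q$ and its state, and write $\psi=\psi_Q$. Let $\Phi$ be a fixed smooth cutoff, rescaled to equal one on $Q$ and vanish off $Q^+$. Define
$$
\mu(z)=\frac{\mathbf 1_Q(z)\,\theta(z)}{\int_0^1\psi(c)^2/\{1+v_Q(z,c)\}\,dc},\qquad
a_0(z,c)=\frac{\mu(z)\psi(c)^2}{1+v_Q(z,c)}-\mathbf 1_Q(z)\theta(z)\omega(c).
$$
Then $\int a_0\,dc=0$ and $\|\mu\|_\infty\lesssim r'$. Since $\beta\ge1$, also $\|a_0\|_{\mathcal U}\lesssim r'$.

We will apply Lemma 3 to functions satisfying
$$
A_k(x,x;\mathbf y)=-\mu(z)\psi(c)^2,\qquad x=(z,c). \tag{15}
$$
By the coloring, $g=1+v_Q$ on $Q\times\operatorname{supp}\psi$. So the first sum in (13), the first sum in (14), and the terms $i=j$ in (14) cancel exactly. Thus
$$
\xi_Q=\sum_{i\ne j}A_{N-1}(X_i,X_j;\mathbf Z_{-i})\frac{e_i}{g_j}\qquad\text{when }N\le k_0. \tag{16}
$$

For larger $N$, changing the state within $\mathbb B_Q$ multiplies $\mathcal L$ by at most $C_1^N$, for a constant $C_1$. For admissible kernels this gives $|\xi_Q|\le C_2^N$. Since $\Pr(N=k)\le(C_3\Lambda)^k$,
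$$
E[\xi_Q^2;\,N>k_0]\lesssim\Lambda^{k_0+1}.
$$
Each $H$ contains $nh^d/\Lambda$ cells, so these terms contribute $O(n\Lambda^{k_0})=o(1)$ to the sum in Lemma 2.

**Theorem 1.** Take $\sigma\asymp r^{1/\alpha}$, so that $\Lambda\asymp1/R$. Take $r'=c_0r$ and
$$
A_k(x,x';\mathbf y)=-\mu(z)\psi(c)\,\Phi(z')\psi(c').
$$
This satisfies (15), and its cost is $O(r'\sigma^{-\alpha})=O(c_0)$. For small $c_0$, Lemma 3 gives admissible kernels. By (16), $\xi_Q=0$ for $N\le1$, and $|\xi_Q|\lesssim r'$ for $N\le k_0$. Using (4),
$$
\sum_{Q\subset H}E\xi_Q^2\lesssim nh^dr'^2\Lambda+o(1)\lesssim c_0^2+o(1).
$$
For small $c_0$, Lemma 2 gives $\mathcal R_n(f_0)\gtrsim r^2$.

**Theorem 2.** Fix $\eta>0$, and take
$$
\sigma^d\asymp n^{-1-\eta},\qquad r'=rn^{-\eta},\qquad 2^{J_0d}\asymp R.
$$
Then $\Lambda\asymp n^{-\eta}$, $\sigma^{-\alpha}\asymp n^{b\eta}/\varepsilon$ and $2^{J_0\bar\alpha}\asymp\varepsilon/r$. Transfer $\Theta_k$ to $Q^+$ by the affine map that takes the unit cube to $Q$. Put
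$$
\Psi(c)=\frac1\ell\sum_{j=1}^{\ell}\cos(4\pi jc),\qquad\text{so that}\qquad
\Psi(0)=1,\quad\int_0^1\Psi^2=\frac1{2\ell}.
$$
Define
$$
A_k(x,x';\mathbf y)=-\mu(z)\psi(c)\,\Phi(z')\psi(c')
\Big[\Theta_k(z,z';\mathbf y)+\{1-\Theta_k(z,z;\mathbf y)\}\,\Psi(c-c')\Big].
$$
This satisfies (15).

By Lemma 4, the first term in brackets has cost $\tilde O(r'\sigma^{-\alpha}2^{J_0\bar\alpha})$. For the second, expand each $\cos(4\pi j(c-c'))$ into two products. By (12), the time factors integrate to zero, as the state spaces require. Up to logarithms, the factors in $x$ contribute $r'\ell$ to the cost, and those in $x'$ contribute $\sigma^{-\alpha}+\ell^\beta$. The total cost therefore satisfies
$$
M\lessapprox r'\big\{\sigma^{-\alpha}\varepsilon/r+\ell\sigma^{-\alpha}+\ell^{1+\beta}\big\}\lesssim n^{-(1-b)\eta},
$$
where we used $\ell\lesssim\varepsilon/r$ and $\ell^{1+\beta}\lesssim1/r$. Since $b<1/2$, we have $M\to0$, and Lemma 3 gives admissible kernels.

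For $j\ne i$, the point $Z_j$ belongs to $\mathbf Z_{-i}$, so $\Theta_{N-1}(Z_i,Z_j;\mathbf Z_{-i})=0$. By (16), for $N\le k_0$,
$$
|\xi_Q|\lesssim r'\sum_{i\ne j}\{1-\Theta_{N-1}(Z_i,Z_i;\mathbf Z_{-i})\}\,|\Psi(C_i-C_j)|.
$$
The density of each $X_i$ is bounded. Integrate over the times, and then over the covariates using property 2 of Lemma 4. This gives
$$
E[\xi_Q^2;\,N\le k_0]\lessapprox\frac{r'^2}{R\ell}\sum_{k=2}^{k_0}\Lambda^k\lesssim\frac{r'^2\Lambda^2}{R\ell}.
$$
By (4),
$$
\sum_{Q\subset H}E\xi_Q^2=\tilde O\Big(\frac{nh^dr'^2\Lambda}{R\ell}\Big)+o(1)=\tilde O(n^{-3\eta})+o(1)\to0,
$$
uniformly in $H$, $t$ and $F$. Lemma 2 gives $\mathcal R_n\gtrsim n^{-2\rho_{\rm II}-2\eta}$. Since $\eta$ is arbitrary, this proves the theorem. $\blacksquare$

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

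Efromovich, S. (2024). Nonparametric regression for current status censored response. *Electronic Journal of Statistics* 18, 4916–4991.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Plancade, S. (2013). Adaptive estimation of the conditional cumulative distribution function from current status data. *Journal of Statistical Planning and Inference* 143. Preprint arXiv:1110.5927.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. Institute of Mathematical Statistics.

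Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Travis-Lumer, Y. and Goldberg, Y. (2015). Kernel machines for current status data. arXiv:1505.00991.

van der Laan, M. J. and Robins, J. M. (1998). Locally efficient estimation with current status data and time-dependent covariates. *Journal of the American Statistical Association* 93, 693–701.
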